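# No Polynomial Rate for Euler-Discretized Self-Consistent Interpolants: Smooth Non-Gaussian Priors on the Line at Almost Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistent stochastic interpolants (SCSI) learn a prior from corrupted samples by alternately restoring the samples with a flow and retraining that flow. The existing guarantees integrate the flow exactly. We show that the effect of an $N$-step solver cannot in general be absorbed into an error term polynomial in $1/N$. We consider additive Gaussian noise on the line, with the exact observation law and exact velocity fields. For a Gaussian prior, the Euler scheme has a fixed point within $O(1/N)$ of the truth. For **every other prior** with a smooth positive density on some interval, almost every noise level, every $c>0$ and all large $N$, no orbit stays within total variation distance $N^{-c}$ of the truth for $N$ consecutive iterations. For a symmetric mixture of two Gaussians, this holds at every noise level. On graded grids, the bounds also hold in Wasserstein distance. We prove an analogue for the fixed points of the midpoint, Heun and classical Runge–Kutta methods on geometric grids. The obstruction comes from the complex zeros of the observation density, which are absent exactly when the prior is Gaussian.

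## 1 Introduction

Many datasets record a signal only after it has passed through a noisy channel $\mathcal K$. Learning the law $\pi$ of the signal then means solving $\mathcal K\pi=\mu$, where $\mu$ is the law of the observations. Modi, Han, Vanden-Eijnden and Bruna [1] do this with stochastic interpolants [2]. Given a candidate $\rho$, they train a flow from $\mathcal K\rho$ to $\rho$, apply it to $\mu$, and take the output as the next candidate. They prove linear convergence under stability assumptions, and compute the iteration explicitly for a Gaussian prior under additive white Gaussian noise (AWGN).

Their analysis is in continuous time and leaves discretization open, while their experiments use 64 solver steps. For ordinary sampling, this gap is benign: under standard assumptions, $N$ steps add an error polynomial in $1/N$ [3, 4]. One would hope for the same here. However, SCSI repeats the solver's error at every outer iteration, and only the noisy observations can correct it.

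We show that this hope fails for the AWGN channel in dimension one. Among priors that are smooth and positive on some interval, and at almost every noise level, the Euler scheme can maintain polynomial accuracy **if and only if the prior is Gaussian** (Theorem 1). In this setting, the example worked out in [1] is therefore the only favorable one. The lower bound covers every initialization, including the truth, and does not assume that the iteration converges. Standard higher-order solvers have no polynomially accurate fixed points either (Theorem 2). We also locate the signal-to-noise ratio below which Gaussian iterates collapse (Proposition 7).

The proof compares two effects. The data correct the transport map by analytic maps close to the identity, while the solver adds a systematic drift. If an orbit stays near $\pi$, many corrections together must cancel the drift. We show that their composition remains holomorphic away from the zeros of the density of $\mu$. A residue at such a zero then prevents the cancellation.

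**Additional related works.** We know of no earlier analysis of discretized SCSI. The closest result is by Khelifa, Turner and Venkataramanan [5], who study sampler error in recursive training. Their recursion receives fresh clean data, which makes it a contraction. The Gaussian error of a single pass is analyzed in [6, 7], and the one-step identity used in Section 5 appears in [7]. Distribution-free local error bounds are studied in [8].

The logarithmic minimax rates of Gaussian deconvolution [9, 10] concern sampling noise and worst-case priors. Here the data are exact and the bound holds prior by prior. Complex zeros of noisy densities have been used to show that a score is not entire [11] and to study phase transitions in diffusion models [12]. Our use of them follows the classical principle that very fast approximation in the complex plane forbids branching [13].

## 2 Preliminaries

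### 2.1 Stochastic Interpolants

Let $\mathcal F(x)=x+\sigma w$ on $\mathbb R$, with $w\sim\mathcal N(0,1)$. The interpolant used in the ODE experiments of [1] is $(1-t)x+t\mathcal F(x)=x+sw$, where $s=\sigma t$.

For a probability measure $\rho$, let $F_\rho(s,\cdot)$ and $P_\rho(s,\cdot)$ be the distribution function and density of $\rho*\mathcal N(0,s^2)$. For $s>0$ both are entire, and $\partial_sF_\rho=s\,\partial_zP_\rho$. The velocity field is
$$v_\rho(s,z)=-s\,\frac{\partial_zP_\rho}{P_\rho}=\frac{z-m_\rho(s,z)}{s},\tag{1}$$
where $m_\rho$ is the posterior mean. The function $F_\rho$ is constant along solutions of $X'=v_\rho(s,X)$.

Fix $q\ge1$ and let $s_j=\sigma(j/N)^q$ and $\Delta_j=s_j-s_{j-1}$. The grid is uniform for $q=1$, and graded for $q>1$, as in [14]. The Euler sampler, also known as DDIM [15], is the map $\hat\Phi_\rho:x_N\mapsto x_0$ defined by
$$x_{j-1}=x_j-\Delta_j\,v_\rho(s_j,x_j).\tag{2}$$
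Each step is a convex combination of the identity and $m_\rho(s_j,\cdot)$. It is strictly increasing unless $\rho$ is a point mass, since $s^2\partial_zm_\rho$ is the posterior variance.

**Notation.** We drop the subscript when $\rho=\pi$, and write $G=F(\sigma,\cdot)$ and $G_\rho=F_\rho(\sigma,\cdot)$. We identify $\mu$ with its density $G'$. Subscripts $s,z$ denote derivatives, $L=\log N$, and $\varpi=3.14159\ldots$

### 2.2 Problem Setup

We study the outer iteration of [1], with exact regression and a discretized flow:
$$\pi_{k+1}=(\hat\Phi_{\pi_k})_\#\mu,\qquad \mu=\pi*\mathcal N(0,\sigma^2).\tag{3}$$

**Assumption 1.** On some open interval $J_0$, the prior $\pi$ has a positive $C^\infty$ density.

Nothing is assumed outside $J_0$. Define
$$d_w(\rho,\pi)=\tfrac12\int|F_\rho(0,x)-F(0,x)|\,e^{-|x|}dx\ \le\ \min\{\mathrm{TV}(\rho,\pi),W_1(\rho,\pi)\}.$$
We take $d=\mathrm{TV}$ if $q=1$, and the weaker distance $d=d_w$ if $q>1$. The **error floor** is
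$$\mathcal E_N=\inf_{\pi_0}\ \max_{0\le k\le N}d(\pi_k,\pi),$$
where the infimum is over all probability measures. Every orbit satisfies $\limsup_kd(\pi_k,\pi)\ge\mathcal E_N$. With exact integration the floor would be zero.

## 3 Lower Bounds for the Discretized Scheme

> **Theorem 1 (Gaussian dichotomy).** Let $\pi$ satisfy Assumption 1, and fix $q\ge1$.
>
> (i) If $\pi$ is Gaussian, then $\mathcal E_N=O(1/N)$ for every $\sigma>0$.
>
> (ii) Otherwise, there is a set $S\subset(0,\infty)$ of Hausdorff dimension zero such that, for every $\sigma\notin S$ and every $c>0$, we have $\mathcal E_N\ge N^{-c}$ for all sufficiently large $N$.

By Pinsker's inequality, (ii) also excludes a polynomial rate in KL divergence. For $q>1$ it excludes one in $W_2$ as well. These are the two error measures used in [1].

Next, consider an explicit Runge–Kutta method of order $p$ with nodes in $[0,1]$. Fix $A>p$, and let $h=A\log N/N$ and $s_j=\sigma(1-h)^{N-j}$ for $1\le j\le N$. Define $\hat\Phi_\rho$ by running the method from $s_N$ to $s_1$ and finishing with one Euler step to $s=0$.

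Call the method *nondegenerate* if its local error for $x'=1/x$, $x(0)=1$, has a nonzero coefficient at order $p+1$. This coefficient is $-1/4$ for the midpoint method and $1/48$ for classical RK4. It vanishes for Heun's method, which we treat separately.

> **Theorem 2 (Higher-order solvers).** Let $\pi$ be non-Gaussian and satisfy Assumption 1. Use a nondegenerate method, or Heun's method, on the geometric grid above. For every $\sigma$ outside a set of Hausdorff dimension zero, every $c>0$ and all sufficiently large $N$, iteration (3) has no fixed point $\rho$ with $d_w(\rho,\pi)<N^{-c}$.

**Remark (Higher dimensions).** Suppose the first coordinate is independent of the others under both the prior and the initialization. Then the first marginal evolves by (3), so Theorem 1(ii) applies to it.

## 4 Theoretical Analysis

Fix $c\in(0,1)$, a compact interval $J\subset J_0$ of positive length, and a compact range of noise levels in $(0,\infty)$. Put $\delta=N^{-c}$. All estimates hold for large $N$, uniformly in the candidate measures and in $\sigma$ within this range. The constants $C,c'>0$ may change from line to line.

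Suppose $d(\rho,\pi)\le\delta$. Since $F_\rho(0,\cdot)$ is monotone and $F(0,\cdot)$ is locally Lipschitz on $J_0$,
$$\|F_\rho(0,\cdot)-F(0,\cdot)\|_{L^1(J)}\le C\delta,\qquad \sup_J|F_\rho(0,\cdot)-F(0,\cdot)|\le C\sqrt\delta.\tag{4}$$
Convolving with the Gaussian kernel gives
$$\sup_{z\in\mathbb C,\,|z|\le R}|G_\rho-G|\le C_R\delta,\qquad |\partial^k(F_\rho-F)(s,z)|\le C_k\,\delta s^{-k-1}.\tag{5}$$
The second bound holds for real $z$ in a compact set, $0<s\le\sigma$, and any derivative of order $k$ in $(s,z)$.

### 4.1 The Bias of One Iteration

The function $F$ is smooth up to $s=0$ on $J_0$. To see this, write $F(s,x)=\mathbb E F(0,x-sw)$ and insert a cutoff. Let $T=G^{-1}\circ F(0,\cdot)$ be the exact forward map, and let $I=T(J)$. Let $X(s;y)$ be the trajectory of $v$ with $X(\sigma;y)=y$.

Euler's error is governed by the acceleration weighted by the density:
$$a:=P\,(v_s+vv_z)=-P_z-s^2\Big(P_{zzz}-\frac{2P_zP_{zz}}{P}+\frac{P_z^3}{P^2}\Big).\tag{6}$$
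Define $\kappa=q\sigma^{1/q}/2$ and the **bias profile**
$$B(y)=\int_0^\sigma s^{1-1/q}\,a(s,X(s;y))\,ds,\qquad y\in T(J_0).\tag{7}$$

> **Proposition 3 (One iteration).** If $d(\rho,\pi)\le\delta$, then $J$ lies in the range of $\hat\Phi_\rho$, and
> $$\Big\|G_\rho\circ\hat\Phi_\rho^{-1}-F_\rho(0,\cdot)-\frac\kappa N\,B\circ T\Big\|_{L^1(J)}\le N^{-1-c'}.$$

The proof is in Appendix A.1. It requires no regularity of $\rho$, which matters because the iterates may develop structure at arbitrarily fine scales.

### 4.2 Holomorphic Approximation Along an Orbit

Define
$$K(R,\gamma)=\{z\in\mathbb C:\ |z|\le R,\ |\mu(z)|\ge N^{-\gamma}\}.$$
We always take $R$ large enough that this set contains a fixed complex neighborhood of $I$. The next lemma, proved in Appendix A.2, transfers smallness from $I$ to $K$.

**Lemma 4 (Interpolation).** For every $\theta\in(0,1)$ there is $\lambda\in(0,1)$ such that, for every $R$, there is $R'>R$ with the following properties. Suppose $\|f\|_{L^1(I)}\le t\le1$.

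(a) If $f$ is holomorphic near $\{|z|\le R'\}$ and $|f|\le1$ there, then $|f|\le Ct^\theta$ on $\{|z|\le R\}$.

(b) Fix $\gamma>0$ and suppose $t\ge1/N$. If $f$ is holomorphic near $K(R',\gamma)$ and $|f|\le1$ there, then $|f|\le Ct^\theta$ on $K(R,\lambda\gamma)$.

> **Proposition 5 (Accurate orbits approximate the bias).** There is $c'>0$ such that, for all $R$ and $\eta>0$, there is $\gamma>0$ with the following property. If $N$ is large and $\mathcal E_N<N^{-c}$, then some function $f$, holomorphic near $K(R,\gamma)$, satisfies
> $$|f|\le N^\eta\ \text{ on }K(R,\gamma),\qquad |f-B|\le N^{-c'}\ \text{ on }I.$$

*Proof.* Take an orbit with $d(\pi_k,\pi)\le\delta$ for $0\le k\le N$. Put $\varepsilon=\sqrt\delta$, $n=\lfloor\varepsilon N\rfloor$, and
$$T_k=G^{-1}\circ F_{\pi_k}(0,\cdot),\qquad A_k=G_{\pi_k}^{-1}\circ G,\qquad A_{k,l}=A_{l-1}\circ\dots\circ A_k,$$
with $A_{k,k}=\mathrm{id}$.

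*Step 1: the recursion on the real line.* By (4), $T_k-T$ is $O(\delta)$ in $L^1(J)$ and $O(\varepsilon)$ uniformly on $J$. By (5), $A_k-\mathrm{id}=O(\delta)$ on real compact sets.

On $J$ we have $T_{k+1}=\hat\Phi_{\pi_k}^{-1}$ and $G_{\pi_k}\circ A_k\circ T_k=F_{\pi_k}(0,\cdot)$. Between $A_k(T_k(x))$ and $T_{k+1}(x)$, the derivative of $G_{\pi_k}$ equals $\mu(T(x))+O(\varepsilon)$. With $\beta=\kappa B/\mu$, Proposition 3 therefore gives
$$T_{k+1}=A_k\circ T_k+N^{-1}\beta\circ T+r_k,\qquad\|r_k\|_{L^1(J)}\le N^{-1-c'}.\tag{8}$$

*Step 2: long compositions remain holomorphic.* Let $Q=\lceil\varepsilon^{-1/4}\rceil$. We claim that for each fixed $m\ge0$ there is $\gamma_m\in(0,c/16]$ such that, for every $R$, the map $A_{k,l}$ is holomorphic near $K(R,\gamma_m)$ and
$$|A_{k,l}-\mathrm{id}|\le C_{m,R}\,\varepsilon^{1/2}\ \text{ there, whenever }0\le k\le l\le n\text{ and }l-k\le Q^m.\tag{9}$$

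For $m=0$, take $\gamma_0=c/16$. For $y$ near $K(R,\gamma_0)$, compare $G_{\pi_k}(y+\zeta)-G(y)$ with $\mu(y)\zeta$. Their difference is $O(\delta+|\zeta|^2)$. By Rouché's theorem there is a unique zero in $|\zeta|\le N^{-2\gamma_0}$, and it is $O(\delta N^{\gamma_0})$. This zero depends holomorphically on $y$ and extends $A_k-\mathrm{id}$.

Now assume (9), and let $l-k\le Q^{m+1}$. Write $A_{k,l}$ as a composition of at most $Q$ blocks covered by (9). Starting from $K(R',\gamma_m/2)$, with any fixed $R'$, successive blocks move a point by at most $C\varepsilon^{1/4}=CN^{-c/8}$ in total. The point thus remains inside $K(R'+1,\gamma_m)$. Hence $A_{k,l}$ is holomorphic near $K(R',\gamma_m/2)$, and within $C\varepsilon^{1/4}$ of the identity there.

By Cauchy's estimate, all these compositions have derivative $1+O(\varepsilon^{1/4})$ near $I$. Insert (8) into the telescoping sum
$$T_l-A_{k,l}\circ T_k=\sum_{i=k}^{l-1}\big[A_{i+1,l}\circ T_{i+1}-A_{i+1,l}\circ A_i\circ T_i\big].$$
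Replacing $T_k$ and $T_l$ by $T$ costs $O(\delta)$ in $L^1(J)$. After the change of variable $y=T(x)$, we obtain
$$\Big\|\mathrm{id}-A_{k,l}-\frac{l-k}{N}\beta\Big\|_{L^1(I)}\le C\delta+C\,\frac{l-k}{N}\big(\varepsilon^{1/4}+N^{-c'}\big).\tag{10}$$
In particular, $\|A_{k,l}-\mathrm{id}\|_{L^1(I)}\le C\varepsilon$. Lemma 4(b) with $\theta=1/2$ now gives (9) for $m+1$, with $\gamma_{m+1}=\lambda\gamma_m/2$.

*Step 3: the approximant.* For $m=\lceil8/c\rceil$ we have $Q^m\ge n$. Set
$$f=\frac{N}{n\kappa}\,\mu\cdot(\mathrm{id}-A_{0,n}).$$
By (9), $|f|\le N$ on $K(R',\gamma_m)$. By (10), $\|f-B\|_{L^1(I)}\le N^{-c'}$. Apply Lemma 4(b) to $f/N$ with $t=C/N$. This gives $|f|\le CN^{1-\theta}$ on $K(R,\lambda\gamma_m)$, so $f-B$ is $CN^{1-\theta}$-Lipschitz on $I$. Taking $1-\theta<\min(\eta,c'/2)$ turns the $L^1$ bound into $\sup_I|f-B|\le CN^{-c'/4}$. ∎

### 4.3 The Obstruction from Complex Zeros

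**Lemma 6 (Simple zeros).** If $\pi$ is non-Gaussian and satisfies Assumption 1, then $P(s,\cdot)$ has a simple complex zero for all but countably many $s>0$.

The proof is in Appendix A.2. We also use the two-constants theorem [16] in the following form. Suppose a holomorphic function is bounded by $M_1$ on a domain, and by $M_0\le M_1$ on a segment in that domain. Then it is bounded by $M_0^\theta M_1^{1-\theta}$ on any compact subset, where $\theta>0$ depends only on the three sets.

*Proof of Theorem 1(ii).* Call a noise level *good at scale $M$* if $\mathcal E_N<N^{-c}$ for some $N\in[M,M^2]$. We show that two nearby good levels must be polynomially close. Write $B_\sigma$ and $I_\sigma$ to display the noise level.

Let $z_0$ be a simple zero of $P(\sigma_0,\cdot)$. Let $\Gamma$ be a circle around $z_0$ with no other zero on or inside it. Choose a segment $I'$ in the interior of $I_{\sigma_0}$, and a bounded domain $\Omega\supset\Gamma\cup I'$ whose closure contains no zero. Take an open interval $\Sigma\ni\sigma_0$ so small that:

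- for $s\in\Sigma$, we have $I'\subset I_s$, and $P(s,\cdot)$ has exactly one zero $z(s)$ inside $\Gamma$, which is simple;
- $|P(s,\cdot)|$ is bounded below on a fixed neighborhood of $\overline\Omega$, uniformly in $s\in\Sigma$;
- the complex flow of $v$ between any two times in $\Sigma$ is defined on $\Omega$ and is uniformly close to the identity.

Suppose $\sigma_1<\sigma_2$ in $\Sigma$ are good at scale $M$, with step counts $N_1,N_2$. Let $f_1,f_2$ be given by Proposition 5 with $R$ large. Normalize the flow by $X(\sigma_2;y)=y$, and define
$$\Xi(y)=f_2(y)-f_1(X(\sigma_1;y))-\int_{\sigma_1}^{\sigma_2}s^{1-1/q}a(s,X(s;y))\,ds.\tag{11}$$
By (7), this expression vanishes on $I'$ when each $f_i$ is replaced by $B_{\sigma_i}$. Thus $|\Xi|\le2M^{-c'}$ on $I'$, while $|\Xi|\le CM^{2\eta}$ on $\Omega$. The two-constants theorem gives $c''\in(0,1)$ such that, for every sufficiently small $\eta$,
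$$\sup_\Gamma|\Xi|\le CM^{-c''}.\tag{12}$$
Fix such an $\eta$, the corresponding $\gamma$, and an integer $k$ with $2k\gamma\ge\eta+1$. These choices remain valid if $\Sigma$ is shrunk.

Put $u(s)=F(s,z(s))$. Then $u'(s)=sP_z(s,z(s))\ne0$. Define the polynomial
$$g(t)=(t-u(\sigma_1))^k(t-u(\sigma_2))^k.$$
Multiply (11) by $g(F(\sigma_2,y))P(\sigma_2,y)$ and integrate over $\Gamma$. The flow preserves $F$, and hence also the form $g(F)P\,dz$. We can therefore evaluate each term at its own time.

The term containing $f_i$ becomes
$$\pm\oint_\Gamma f_i(z)\,g(F(\sigma_i,z))\,P(\sigma_i,z)\,dz.$$
Within $K(R,\gamma)$, shrink the contour to a circle of radius $CN_i^{-\gamma}$ around $z(\sigma_i)$. Since $g\circ F$ vanishes to order $2k$ at that point, the integral is $O(N_i^{\eta-2k\gamma})=O(M^{-1})$.

By (6), $aP$ has a simple pole at $z(s)$, with residue $-s^2P_z(s,z(s))^2=-u'(s)^2$. The residue theorem and (12) give
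$$\Big|\int_{\sigma_1}^{\sigma_2}s^{1-1/q}\,u'(s)^2\,g(u(s))\,ds\Big|\le CM^{-c''}.$$
The integrand equals
$$\sigma_0^{1-1/q}\,u'(\sigma_0)^{2k+2}\,(s-\sigma_1)^k(s-\sigma_2)^k\,\big(1+O_k(|\Sigma|)\big).$$
After shrinking $\Sigma$, we conclude that $(\sigma_2-\sigma_1)^{2k+1}\le CM^{-c''}$.

The levels in $\Sigma$ that are good at scale $M$ thus lie in one interval of length $CM^{-c''/(2k+1)}$. If $\mathcal E_N<N^{-c}$ infinitely often, the level is good at infinitely many of the scales $M_i=2^{2^i}$. Every positive power of the corresponding interval lengths is summable, so these levels form a set of Hausdorff dimension zero.

By Lemma 6, countably many intervals $\Sigma$ cover all but countably many noise levels. Taking the union over them and over $c=1/2,1/3,\dots$ proves (ii). ∎

## 5 Case Study: One and Two Gaussians

**One Gaussian.** Let $\pi=\mathcal N(m_*,\lambda_*)$ with $\lambda_*>0$. The scheme preserves the Gaussian family. The following result, proved in Appendix A.4, contains Theorem 1(i).

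> **Proposition 7 (Accuracy and collapse).**
>
> (i) For fixed $\lambda_*,\sigma,q$ and large $N$, every Gaussian initialization of variance at least $\lambda_*/2$ converges to a fixed point within $O(1/N)$ of $\pi$ in total variation.
>
> (ii) For $q=1$ there is a threshold
> $$\lambda_N^{\rm crit}=\big(\tfrac34\varpi^{2/3}+o(1)\big)\,\sigma^2N^{-2/3}$$
> with the following property. If $\lambda_*<\lambda_N^{\rm crit}$, the variance tends to zero from every Gaussian initialization. Otherwise, a Gaussian fixed point of positive variance exists.

The smallest standard deviation that survives is therefore of order $\sigma N^{-1/3}$, much larger than the step size $\sigma/N$. At $N=64$, the asymptotic formula gives about $0.32\,\sigma$. This may bear on the thinning of the two-moon example at high noise in [1, §6.1], although we have not tested that explanation.

**Two Gaussians.** Adding a second component destroys the polynomial rate, with no exceptional noise level.

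> **Proposition 8 (An explicit example).** Let $\pi=\frac12\mathcal N(-m,\lambda)+\frac12\mathcal N(m,\lambda)$ with $m,\lambda>0$. For every $\sigma>0$, $q\ge1$ and $c>0$, we have $\mathcal E_N\ge N^{-c}$ for all sufficiently large $N$.

The proof, in Appendix A.5, exhibits a branch point of $B$ on the imaginary axis. For small $m$, this prior is strongly log-concave and arbitrarily close to a Gaussian.

## 6 Conclusion

Under the assumptions of Theorem 1, and at almost every noise level, the Euler-discretized SCSI maintains polynomial accuracy only for Gaussian priors. A general extension of the guarantees in [1] cannot therefore add a polynomial discretization term that is uniform in the number of outer iterations.

Our bounds concern staying near the prior. They do not exclude passing close to it, so they leave room for early stopping. We do not prove a matching upper bound, and we do not know whether the exceptional set can be nonempty. Stochastic samplers, and nonconvergent orbits of higher-order solvers, are not covered.

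## A Proofs

### A.1 Proof of Proposition 3

Along an Euler trajectory, let $e_j=F_\rho(s_j,x_j)-F_\rho(s_{j-1},x_{j-1})$. We must estimate
$$G_\rho(x_N)-F_\rho(0,x_0)=\sum_{j=1}^Ne_j.$$

**A soft distance to the support.** Given $(s,z)$, let $\xi\sim\rho$ and $W=(z-\xi)/s$. Define $D=D(s,z)\ge0$ by $e^{-D^2/2s^2}=\mathbb Ee^{-W^2/2}$. The Gibbs variational formula gives
$$D^2=\min_\nu\Big\{\int(z-\xi)^2\,\nu(d\xi)+2s^2\,\mathrm{KL}(\nu\|\rho)\Big\},$$
and the minimizer is the posterior. Hence $s|v_\rho|\le D$, and $D$ is nondecreasing in $s$. It is also 1-Lipschitz in $z$, since $\partial_zD^2=2sv_\rho$.

An Euler step lowers $s$ and moves $z$ toward the posterior mean without passing it. Keeping $\nu$ fixed shows that $D$ cannot increase; this is the usual mean-shift monotonicity [17]. Since $\Delta_i/s_i\le q/i$,
$$|x_j-x_0|\le CL\,D(s_j,x_j).\tag{13}$$
With $r=D/s$, Markov's inequality also gives
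$$\rho(|W|\le t)\le e^{(t^2-r^2)/2}.\tag{14}$$
We call a term *negligible* if it is smaller than every power of $1/N$.

**Lemma 9 (Local error for arbitrary measures).** Uniformly in $\rho$, in the trajectory, and in $\kappa_0$ in a bounded subset of $[0,\infty)$,
$$|e_j|\le\frac{CL^2}{j^2}\,\big|\rho-\kappa_0\,\mathrm{Leb}\big|\big([x_0-CL^2s_j,\ x_0+CL^2s_j]\big)+\text{negligible}.$$

*Proof.* Evaluate $W$, $r$ and $v=v_\rho$ at $(s,z)=(s_j,x_j)$. Put $\alpha=\Delta_j/s_j$ and $W_\alpha=(W-\alpha v)/(1-\alpha)$. Let $\Psi$ and $\varphi$ be the standard normal distribution function and density. Then
$$e_j=\mathbb E[\Psi(W)-\Psi(W_\alpha)],$$
where $\Psi(W_1)$ means $\mathbf 1_{\{W\ge v\}}$.

*Case $r\le L$.* By (1), $\mathbb E[(W-v)\varphi(W)]=0$. Thus $e_j=\mathbb E\chi(W)$, where
$$\chi(W)=\Psi(W)-\Psi(W_\alpha)+\alpha(W-v)\varphi(W).$$
This function has Lebesgue integral $\alpha v-\alpha v=0$. We may therefore replace $\rho$ by $\rho-\kappa_0\mathrm{Leb}$ when integrating it.

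Next, $|\chi|\le C\alpha^2L^2$. This is immediate for $\alpha>1/2$. For $\alpha\le1/2$, it follows from Taylor's formula in $\alpha$, using $|W-v|\le|W_\alpha-v|$ and $|v|\le L$.

If $|W|\ge2L$, then $W_\alpha$ has the sign of $W$ and $|W_\alpha|\ge|W|$. Hence $|\chi|\le Ce^{-W^2/4}$ there, and this region contributes negligibly. By (13), the remaining region lies within $CL^2s_j$ of $x_0$.

*Case $r>L$.* Let $\ell=\sqrt L$. By (14), outside a set of negligible mass we have $|W|\ge r-\ell\ge|v|-\ell$.

If $j\ge2$, then $\alpha\le1-2^{-q}$, so $\operatorname{sign}(W)W_\alpha\ge L-C\ell$ outside that set. Thus $e_j$ is negligible.

If $j=1$ and in addition $|W-v|>\ell$, then $W-v$ has the sign of $W$. Consequently, up to a negligible term,
$$|e_1|\le\rho([x_0-\ell s,x_0+\ell s])\le2\ell\kappa_0s+\Lambda,$$
where $\Lambda=|\rho-\kappa_0\mathrm{Leb}|([x_0-(\ell+1)s,\,x_0+(\ell+1)s])$. Since $|v|\le r$, this last interval contains a subinterval of length $s$ on which $|W|\le r-\ell$. That subinterval has negligible mass, so $\kappa_0s\le\Lambda+\text{negligible}$. The bound follows. ∎

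**Locating the trajectory.** Put $\tau=\delta^{1/8}$, and let $j_*$ be the first index with $s_{j_*}\ge\tau$. Then $s_{j_*}\le2\tau$ and $1/j_*\le C\tau$. By (5), for $s\ge\tau$ the derivatives of $F_\rho-F$ up to order three are $O(\sqrt\delta)$ on compact sets.

For $z$ in a fixed neighborhood of $J$, the density $P_\rho(s_{j_*},z)$ is therefore bounded below. Hence $D(s_{j_*},z)\le C\tau L$. By (13), the last $j_*$ steps move such a point by at most $C\tau L^2$. These steps are continuous and increasing, so every $x_0\in J$ has a unique preimage $x_{j_*}$, within $C\tau L^2$ of $x_0$. The earlier steps are bijections of $\mathbb R$. This proves the assertion about the range.

Near the exact trajectories issued from a neighborhood of $I$, the field $v$ is smooth, and $v_\rho-v=O(\sqrt\delta)$ for $s\ge\tau$. By the discrete Grönwall inequality, Euler trajectories follow the exact ones within $O(\sqrt\delta+1/N)$ down to level $j_*$.

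The exact flow is bi-Lipschitz in this region. For a large constant $C'$, the Euler trajectories started at $T(x_0)\pm C'\tau L^2$ thus enclose $x_{j_*}$. By monotonicity,
$$x_j=X(s_j;T(x_0))+O(\tau L^2),\qquad j\ge j_*.$$

**Coarse scales.** For $j>j_*$, apply Taylor's formula to $F_\rho$ along the Euler segment. The first derivative vanishes by (1). For the second, use $F_{ss}+2vF_{sz}+v^2F_{zz}=-a$ and (5). This gives
$$e_j=\tfrac12\Delta_j^2\big[a(s_j,X(s_j;T(x_0)))+O(\tau L^2)\big].$$
Since $\Delta_j=(2\kappa/N)s_j^{1-1/q}(1+O(1/j))$, a Riemann sum yields
$$\sum_{j>j_*}e_j=\frac\kappa N\big[B(T(x_0))+O(\tau L^2)\big].$$

**Fine scales.** Apply Lemma 9 with $\kappa_0=P(0,x_0)$. For small $t$, Fubini's theorem and smoothness give
$$\int_J|\rho-P(0,x)\mathrm{Leb}|([x-t,x+t])\,dx\le C\big(t\,\mathrm{TV}(\rho,\pi)+t^2\big).$$
For $j\le j_*$ we also have $s_j/j\le C\tau^{1-1/q}/N$. Therefore
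$$\sum_{j\le j_*}\|e_j\|_{L^1(J)}\le\frac{CL^7}{N}\big(\mathrm{TV}(\rho,\pi)+\tau\big)\,\tau^{1-1/q}.$$
If $q=1$, use $\mathrm{TV}\le\delta$. If $q>1$, use $\mathrm{TV}\le1$. In both cases the right side is at most $N^{-1-c'}$. ∎

### A.2 Proofs of Lemmas 4 and 6

*Proof of Lemma 4.* Choose $\theta_1<1$ and $\lambda>0$ with $\theta_1(1-2\lambda)\ge\theta$. Cauchy's estimates bound each derivative of $f$ on $I$. The Gagliardo–Nirenberg inequality
$$\|f\|_{L^\infty(I)}\le C_m\|f\|_{L^1(I)}^{m/(m+1)}\|f\|_{C^m(I)}^{1/(m+1)},$$
with $m$ large, then gives $|f|\le Ct^{\theta_1}$ on $I$.

Let $\omega$ be harmonic in $\{|z|<R'\}\setminus I$, equal to $1$ on $I$ and to $0$ on the circle. Comparison with the Green function of $\mathbb C\setminus I$ gives $1-\omega=O_R(1/\log R')$ on $\{|z|\le R\}$. Choose $R'$ so that $\omega\ge1-\lambda$ there.

For (a), apply the maximum principle to $\log|f|-\theta_1\omega\log t$.

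For (b), put $k=\theta_1\log(1/t)/(\gamma\log N)\le1/\gamma$. The function
$$\log|f|+k\log|\mu|-\theta_1\omega\log t$$
is subharmonic in the interior of $K(R',\gamma)\setminus I$. It is at most $C$ on $I$ and on $|z|=R'$, and at most $0$ where $|\mu|=N^{-\gamma}$. Hence it is at most $C$ throughout. On $K(R,\lambda\gamma)$, this gives $\log|f|\le C+\theta_1(1-2\lambda)\log t$. ∎

*Proof of Lemma 6.* We have $|P(s,z)|\le C_s\exp((\operatorname{Im}z)^2/2s^2)$. If $P(s,\cdot)$ had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic, hence a Gaussian density. Dividing characteristic functions would make $\pi$ Gaussian or a point mass. So a zero exists for every $s>0$.

Fix such a zero at time $s_0$. By Weierstrass preparation, for $s$ in a punctured neighborhood of $s_0$ the nearby zeros are locally analytic in $s$, with constant multiplicities. At a zero of multiplicity $m\ge2$, $P_s$ would vanish to order at least $m-1$, and $P_{zz}$ to order exactly $m-2$. This contradicts $P_s=sP_{zz}$. Thus the times without a simple zero are isolated. ∎

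### A.3 Proof of Theorem 2

One backward Runge–Kutta step of length $\Delta$, taken with the field $v$, lowers $F$ by $\Delta^{p+1}a_p(s,z)+O(\Delta^{p+2})$. Here $a_p$ is $P$ times a polynomial in $v$ and its derivatives. In this subsection, set
$$B(y)=\int_0^\sigma s^pa_p(s,X(s;y))\,ds.$$
Let $\rho$ be a fixed point with $d_w(\rho,\pi)\le\delta$. Define $e_j$ as in A.1.

**Step 1: a uniform local error bound.** Consider a step with $j\ge2$, and evaluate $r$ and $W$ at its starting point. Use the properties of $D$ inductively over the stages. For any step length in $[0,hs_j]$, all stage points have $D/s\le2r$, and all displacements are at most $Chrs_j$.

If $r>L$, then $|W|\ge r/2$ outside a set of negligible mass, by (14). On that event, $W$ keeps its sign and remains at least $r/4$ in absolute value after the step. So $e_j$ is negligible.

If $r\le L$, rescale time and space by $s_j$. The derivatives of $v_\rho$ at the stage points are polynomials, with bounded coefficients, in posterior moments of $W$. These are $O(L^C)$, because the posterior probability of $\{|W|>t\}$ is at most $e^{(4r^2-t^2)/2}$. The derivatives of $F_\rho$ of orders $1$ to $p+1$ are $O(\mathbb Ee^{-W^2/8})$. Since the method has order $p$, Taylor's formula gives
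$$|e_j|\le Ch^{p+1}L^C\,\mathbb Ee^{-W^2/8}+\text{negligible}.\tag{15}$$
Thus (15) holds in both cases.

**Step 2: the accumulated error.** Let $H(y)=F_\rho(s_1,x_1)$, where $x_N=y$. Summing (15) and using $Nh=AL$ gives $H=G_\rho+O(h^pL^C)$ on all of $\mathbb R$. The same bound holds at each intermediate level.

Let $I^+\subset T(J_0)$ be a compact interval containing $I$ in its interior. Take $y\in I^+$ and $\tau=\delta^{1/(2p+10)}$. Since $F_\rho(s_j,x_j)=G(y)+o(1)$, the points $x_j$ with $s_j\le2\tau$ stay in a compact subinterval of $J_0$. There, (4) gives $\mathbb Ee^{-W^2/8}\le C(\tau L+\sqrt\delta)$. These steps contribute $O(h^p\tau L^C)$ in total.

For $s\ge\tau$, the derivatives of $F_\rho-F$ up to order $p+4$ are $O(\sqrt\delta)$. Grönwall's inequality and Taylor's formula give, for the remaining steps,
$$e_j=(hs_j)^{p+1}\big[a_p(s_j,X(s_j;y))+O(\tau)\big].$$
Summing, we obtain
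$$H=G_\rho-h^pB+O(h^pN^{-c'})\quad\text{on }I^+.\tag{16}$$

The error $e_1$ of the final Euler step is a function of $x=x_0\in J$. By Lemma 9 with $j=1$ and $\kappa_0=0$, it is $o(1)$ uniformly on $J$, and $O(L^4N^{-A})$ in $L^1(J)$.

**Step 3: an entire approximant.** The final step is increasing, so the fixed-point equation reads
$$F_\rho(0,x)=\mu\{y:\ H(y)\le F_\rho(0,x)+e_1(x)\}.$$
The derivative of $G_\rho-h^pB$ is bounded above and below by positive constants on $I^+$. Let $y_x\in I^+$ be the point where this function equals $F_\rho(0,x)+e_1(x)$. By (16) and the global bound on $H$, the set in braces lies between the two half-lines $(-\infty,\,y_x\pm Ch^pN^{-c'}]$.

Hence $T_\rho(x):=G^{-1}(F_\rho(0,x))$ is within $Ch^pN^{-c'}$ of $y_x$. Since $A>p$, the entire function $f=h^{-p}(G_\rho-G)$ satisfies
$$\|(f-B)\circ T_\rho\|_{L^1(J)}\le N^{-c'}.$$

Let $\Lambda=\sup_{|z|\le R}|f|$, with $R$ large. By (4) and Cauchy's estimate,
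$$\|f-B\|_{L^1(I)}\le CN^{-c'}+C\sqrt\delta\,(1+\Lambda).$$
Also $|f|\le N^p$ on each fixed disc, by (5). Lemma 4(a) therefore gives $\Lambda\le C(1+\sqrt\delta\Lambda)N^{p(1-\theta)}$. For $\theta$ close to $1$, this implies $\Lambda\le CN^{p(1-\theta)}$. As at the end of the proof of Proposition 5, we conclude that $|f-B|\le N^{-c'}$ on $I$, and that $|f|\le N^\eta$ on any fixed disc, for any $\eta>0$.

**Step 4: the pole of $a_p$.** Let $z(s)$ be a simple zero of $P$. Near it, $v=-s/(z-z(s))$ plus a holomorphic function. Put $\zeta=z-z(s)$, write positions as $z(s)+\zeta x$, and write times as $s-\zeta^2t/s$. As $\zeta\to0$, the ODE converges holomorphically to $dx/dt=1/x$ near $(t,x)=(0,1)$.

Runge–Kutta methods commute with these affine substitutions. For a nondegenerate method, the coefficient of $\Delta^{p+1}$ in the position error is therefore asymptotic to a nonzero multiple of $s^{p+1}\zeta^{-2p-1}$. So $a_p$ has a pole of order $2p$.

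For Heun's method, the local error coefficient is a nonzero multiple of $X'''-3v_zX''$. Along trajectories, $P'=-v_zP$. Hence $a_2$ is a nonzero multiple of
$$P^{-2}(\partial_s+v\partial_z)\Theta,\qquad\Theta=P^3X''=P^2a.$$
By (6), $\Theta$ is holomorphic, and $\Theta_z=-s^2P_z^2P_{zz}$ at $z(s)$. Thus $a_2$ has a pole of order three whenever $z'(s)=-sP_{zz}/P_z$ is nonzero.

A zero cannot be stationary on a time interval. If it were, the heat equation would make all even derivatives of $P$ vanish there. Then $P(s,\cdot)$ would be odd about this nonreal zero and about its conjugate, and so would have a nonzero imaginary period $iY$. Its Fourier transform would satisfy $e^{Y\xi}\hat P(\xi)=\hat P(\xi)$, which is impossible near $\xi=0$. Hence the zeros of $z'$ are isolated.

In both cases, all but countably many $\sigma_0$ have a neighborhood $\Sigma$ on which $a_p$ has a pole of constant order $m\ge2$ at $z(s)$, with leading coefficient bounded away from zero.

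**Step 5: conclusion.** Now call a level good at scale $M$ if, for some $N\in[M,M^2]$, it has a fixed point with $d_w(\rho,\pi)<N^{-c}$. For two good levels in $\Sigma$, define $\Xi$ by (11), with $s^pa_p$ in place of $s^{1-1/q}a$. By Step 3, (12) holds as before. With $t=\sigma_2-\sigma_1$, Taylor expansion on $\Gamma$ gives
$$\Xi=f_2-f_1+t\,v(\sigma_2,\cdot)f_1'-t\,\sigma_2^p\,a_p(\sigma_2,\cdot)+O(t^2M^{2\eta}).$$
Multiply by $P(\sigma_2,y)(y-z(\sigma_2))^{m-2}$ and integrate over $\Gamma$. The first three terms integrate to zero, because $f_1$, $f_2$ and $vP$ are entire. Therefore
$$t\le C(t^2M^{2\eta}+M^{-c''}).$$
Either $t\le CM^{-c''}$ or $t\ge M^{-2\eta}/C$. The good levels in $\Sigma$ are thus covered by $O(M^{2\eta})$ intervals of length $O(M^{-c''})$. The levels that are good at infinitely many scales $2^{2^i}$ have Hausdorff dimension at most $2\eta/c''$. Let $\eta\to0$ and take countable unions as in Section 4.3. ∎

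### A.4 Proof of Proposition 7

For $\rho=\mathcal N(m,\lambda)$, the Euler map is $y\mapsto m+r(\lambda)(y-m)$, where
$$r(\lambda)=\prod_{j=1}^N\frac{\lambda+s_js_{j-1}}{\lambda+s_j^2}.$$
The variance is updated by the increasing map $V(\lambda)=r(\lambda)^2(\lambda_*+\sigma^2)$. The identity $(\lambda+s_j^2)(\lambda+s_{j-1}^2)=(\lambda+s_js_{j-1})^2+\lambda\Delta_j^2$ gives
$$\frac{V(\lambda)}{\lambda}=\frac{\lambda_*+\sigma^2}{(\lambda+\sigma^2)e^{E(\lambda)}},\qquad E(\lambda)=\sum_j\log\Big(1+\frac{\lambda\Delta_j^2}{(\lambda+s_js_{j-1})^2}\Big).$$

(i) On $[\lambda_*/2,\infty)$ we have $0<E\le C/N$. For large $N$, it follows that $V(\lambda)>\lambda$ on $[\lambda_*/2,\lambda_*-C'/N]$, and $V(\lambda)<\lambda$ on $[\lambda_*,\infty)$. The variances therefore converge monotonically to a fixed point in $[\lambda_*-C'/N,\lambda_*]$. At each iteration, the error in the mean is multiplied by $1-r(\lambda)\le1-r(\lambda_*/2)<1$, so it tends to zero. The limit is within $O(1/N)$ of $\pi$ in total variation.

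(ii) By scaling, take $\sigma=1$. The function $(1+\lambda)e^{E(\lambda)}$ tends to infinity at $0$ and at $\infty$. Define $1+\lambda_N^{\rm crit}$ to be its minimum. Below this threshold, $\sup_\lambda V(\lambda)/\lambda<1$, so the variance tends to zero. At or above it, the intermediate value theorem gives a positive fixed point.

Put $k=1/(N\sqrt\lambda)$, so that
$$E=\sum_{j=1}^N\log\Big(1+\frac{k^2}{(1+k^2j(j-1))^2}\Big).$$
Suppose $\lambda=\ell N^{-2/3}$, with $\ell$ in a compact subset of $(0,\infty)$. A Riemann sum gives $E\sim k\int_0^\infty(1+x^2)^{-2}dx=k\varpi/4$, uniformly in $\ell$. Thus
$$\log(1+\lambda)+E(\lambda)=N^{-2/3}\Big(\ell+\frac{\varpi}{4\sqrt\ell}+o(1)\Big).$$
For $\lambda\le1$, the terms with $j\le\max(1,1/k)$ show that $E\ge\min(1,k)/C$. Together with the term $\log(1+\lambda)$, this confines the minimizing $\ell$ to a compact subset of $(0,\infty)$. Finally, $\min_\ell\big(\ell+\varpi/(4\sqrt\ell)\big)=\frac34\varpi^{2/3}$. ∎

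### A.5 Proof of Proposition 8

Take $J=[-1,1]$, and suppose that $\mathcal E_N<N^{-c}$ for infinitely many $N$. Consider two analytic continuations of $B$ from $0$ to a common endpoint, along paths avoiding the zeros of $\mu$. Let $f$ be given by Proposition 5, and apply the two-constants theorem to $f-B$ along a finite chain of discs covering each path. If $\eta$ is small enough, $f$ converges to both continuations near the endpoint. They must therefore agree. We construct two that differ.

Write $V_s=\lambda+s^2$. Then
$$P(s,z)=\frac{1}{\sqrt{2\varpi V_s}}\exp\Big(-\frac{z^2+m^2}{2V_s}\Big)\cosh\frac{mz}{V_s}.$$
On the imaginary axis, $P(s,it)$ is positive for $0\le t<t_s:=\varpi V_s/(2m)$, and has a simple zero at $t_s$. By symmetry,
$$F(s,it)=\tfrac12+iH(s,t),\qquad H(s,t)=\int_0^tP(s,it')\,dt'.$$
Let $M(s)=H(s,t_s)$. The heat equation gives $dM/d(s^2)=-\frac12H_{tt}(s,t_s)>0$, including at $s=0$.

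Parametrize trajectories by their level $u=\frac12+i(M(0)-\zeta)$. For $0<\zeta\le M(0)$ and every $s\in[0,\sigma]$, the equation $F(s,z)=u$ has a unique solution $z=Z_s(u)$ in $i[0,t_s)$, and $P\ne0$ there. Thus $B$ continues analytically along this segment.

Since $M(\sigma)>M(0)$, the map $u\mapsto y=Z_\sigma(u)$ is biholomorphic near $\zeta=0$, with $\mu(y)\neq0$. We may therefore regard $B$ as a function of $u$. As $\partial_uZ_s=1/P$,
$$\frac{dB}{du}=\int_0^\sigma s^{1-1/q}\,\frac{a_z}{P}(s,Z_s(u))\,ds,\qquad \frac{a_z}{P}=-\frac{P_{zz}}P+s^2\,\frac{2P_z^4+O(P)}{P^4}.$$
The part of the integral away from $s=0$ is holomorphic at $\zeta=0$.

Near $(s,t)=(0,t_0)$, use the holomorphic coordinates
$$r=\sqrt{M(s)-M(0)},\qquad \xi=\sqrt{M(s)-H(s,t)},$$
with signs chosen so that $r>0$ for $s>0$ and $\xi>0$ for $t<t_s$. In these coordinates, $P/\xi$ is holomorphic and nonzero, and trajectories satisfy $\xi^2=\zeta+r^2$. The remaining part of the integral is
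$$\int_0^{r_1}r^{1-1/q}\Big(\frac{r^2A_1(r,\xi)}{\xi^4}+\frac{A_2(r,\xi)}{\xi}\Big)dr,$$
where $A_1,A_2$ are holomorphic near $(0,0)$, $A_1(0,0)\ne0$, and $r_1>0$ is small.

Let $|\zeta|\ll r_1^2$. Continue this integral to $\zeta=|\zeta|e^{i\theta}$, for $|\theta|\le\varpi$, by integrating along the ray from $0$ to $r_1e^{i\theta/2}$ and then along the arc back to $r_1$. The arc contributes $O(1)$. On the ray, $|\xi|^2=|\zeta|+|r|^2$, so the terms containing $A_2$ and $A_1-A_1(0,0)$ contribute $O(\log(1/|\zeta|))$. Rescaling the main term gives
$$\frac{dB}{du}=A_1(0,0)\,|\zeta|^{-1/(2q)}e^{-i\theta/(2q)}\int_0^\infty\frac{x^{3-1/q}}{(1+x^2)^2}\,dx+O\big(\log(1/|\zeta|)\big).$$
The last integral is finite and positive, and $\sin(\varpi/(2q))\ne0$. For small $|\zeta|$, the continuations to $\theta=\varpi$ and $\theta=-\varpi$ therefore differ, although they end at the same point. This is the required contradiction. ∎
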